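# Wide networks preserve the Bayes boundary of biased positive-unlabeled data only when it is isoparametric

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to learn from positive and unlabeled (PU) data is to treat the unlabeled examples as negatives and then move the decision threshold. For linear models and elliptical features, the learned hyperplane is parallel to the Bayes hyperplane whenever the chance of being labeled is a function of the class posterior. Teisseyre et al. (2025) asked whether this extends to deep networks. We answer the question for infinitely wide networks of any depth with normalized inputs. The guarantee holds exactly when the posterior is a strictly monotone function of an isoparametric score and the feature density depends only on that score. These scores come from the Cartan–Münzner polynomials, which have degree 1, 2, 3, 4 or 6. For uniform features and smooth posteriors, preserving only the Bayes boundary already forces this geometry. Weakening the regularization is a costly remedy: for ReLU networks in dimension $d$, labeling bias raises the excess risk of the best threshold from $O(\lambda^2)$ to at least order $\lambda^{2/d}$.

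## 1 INTRODUCTION

In positive-unlabeled (PU) learning, some positive examples carry a label and all other examples carry none (Bekker and Davis, 2020). Medical records are a typical case. A recorded diagnosis identifies a patient as ill, while a missing diagnosis says little. The labels are also biased, since patients with clear symptoms are diagnosed more often.

The simplest approach trains a *non-traditional classifier* (NTC) to separate labeled from unlabeled examples (Elkan and Noto, 2008). Teisseyre et al. (2025) justified it under their *Function of Posterior* (FOP) assumption, which lets the labeling probability be any function of the class posterior. Building on Li and Duan (1989), they proved that a linear NTC is parallel to the Bayes hyperplane when the features are elliptical. The whole effect of the bias is then absorbed by a threshold. Their method also performed well with deep networks. They suggested that the theorem might apply to each layer in turn, and left a proof as an open problem.

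In this paper, we determine when the guarantee holds for wide networks. We make three contributions. First, we classify all pairs of a continuous posterior and a continuous positive feature density for which the NTC preserves the level sets of the posterior. The answer does not depend on the depth, the activation or the regularization strength. It contains the linear case and a short list of curved cases. Second, for uniform features we show that the same geometry is forced if only the Bayes boundary has to be preserved. Third, we derive the consequences for threshold calibration. For monotone posteriors on the list, a strongly regularized network has an exactly Bayes-optimal threshold. Off the list, some labeling mechanism defeats every threshold, and removing this error by weak regularization suffers from the curse of dimensionality.

## 2 PRELIMINARIES

An example is a triple $(X,Y,S)$ with class $Y\in\{0,1\}$ and label indicator $S\le Y$. The learner observes $(X,S)$. Write $\eta(x)=P(Y{=}1|x)$ and $p(x)=P(S{=}1|x)$. Under FOP, the propensity score is $g(\eta(x))$ for a measurable *mechanism* $g:[0,1]\to[0,1]$, so

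$$p=g(\eta)\,\eta. \tag{1}$$

Constant $g$ is the *Selected Completely At Random* (SCAR) setting. Nondecreasing $g$ is the *Probabilistic Gap* (PG) setting (He et al., 2018). The *power mechanisms* $g(t)=\epsilon t^j$, with $0<\epsilon\le1$ and $j=0,1,\dots$, all satisfy PG.

Inputs are normalized to the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge3$. They have density $\rho$ with respect to the uniform distribution $\sigma$. The gradient $\nabla$ and the Laplacian $\Delta$ are those of the sphere.

Consider a fully connected network whose first-layer weights and biases are independent standard Gaussians. At infinite width, its training is described by a neural tangent kernel $\kappa(x^Tx')$ (Jacot et al., 2018). The first-layer preactivations have correlation $(1+x^Tx')/2$. Later layers add, multiply and compose power series with nonnegative coefficients (Daniely et al., 2016). For any depth and any non-polynomial activation with a finite kernel, this gives

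$$\kappa(t)=\sum_{n\ge0}a_n(1+t)^n,\qquad a_n\ge0,\quad \kappa(1)<\infty,\quad a_n>0\text{ infinitely often}. \tag{2}$$

The Gaussian and Laplace kernels also have this form. Let $\mathcal H$ be the Hilbert space of the kernel. The NTC is

$$u=\arg\min_{v\in\mathcal H}\ \mathbb E\big[\Lambda(v(X))-S\,v(X)\big]+\tfrac\lambda2\|v\|_{\mathcal H}^2,\qquad\lambda>0. \tag{3}$$

We allow the squared loss, $\Lambda(z)=z^2/2$, and cross-entropy, $\Lambda(z)=\log(1+e^z)$. As in Teisseyre et al., the NTC minimizes the population risk.

## 3 DEEP NON-TRADITIONAL CLASSIFIERS AND BAYES-OPTIMAL PU LEARNING

### 3.1 Isoparametric Scores

A hypersurface of $\mathbb S$ is *isoparametric* if its principal curvatures are constant.

**Definition 3.1.** A *Cartan–Münzner polynomial* is the restriction $\Phi$ to $\mathbb S$ of a homogeneous polynomial of degree $m\in\{1,2,3,4,6\}$ that has connected level sets and satisfies

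$$|\nabla\Phi|^2=m^2(1-\Phi^2),\qquad \Delta\Phi=c-m(m+d-2)\Phi \tag{4}$$

for a constant with $|c|<m(d-2)$. An *isoparametric score* is such a $\Phi$, or $\Phi^2$ when $c=0$.

We use one deep result from geometry (Münzner, 1980, 1981; see Cecil and Ryan, 2015, Chapter 3).

**Münzner's theorem.** *Every connected isoparametric hypersurface of $\mathbb S$, complete or not, is an open subset of a regular level set of a Cartan–Münzner polynomial.*

Table 1 summarizes the classification of these polynomials (Cecil and Ryan, 2015; Chi, 2020). Our proofs do not use it.

Table 1: Cartan–Münzner polynomials, up to sign.

| Degree | Dimension $d$ | Polynomial on $\mathbb S$ |
|---|---|---|
| 1 | any | $\beta^Tx$ for a unit vector $\beta$ |
| 2 | $d\ge4$ | $2x^T\Pi x-1$ for an orthogonal projection $\Pi$ of rank $2,\dots,d-2$ |
| 3 | 5, 8, 14, 26 | Cartan's cubics |
| 4 | even | $1-2\sum_i(x^TC_ix)^2$ for suitable Clifford systems, and two exceptions |
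| 6 | 8, 14 | exceptional sextics |

### 3.2 Recovery of the Level Sets

The linear theorem says that the NTC is constant on each level set of the posterior, or equivalently that it is a function of $\eta$. This statement makes sense for any model, and our first result characterizes it (the proof is in Appendix B).

**Theorem 3.2.** *Assume the following:*

1. *The density $\rho$ is continuous and positive.*
2. *The posterior $\eta:\mathbb S\to(0,1)$ is continuous and nonconstant.*
3. *The NTC is given by (3), for one kernel of the form (2), either loss, and one $\lambda>0$.*

*Then the following are equivalent:*

- *(a) The NTC is a function of $\eta$ under every power mechanism.*
- *(b) The NTC is a function of $\eta$ under every FOP mechanism.*
- *(c) For some isoparametric score $\Psi$, the posterior is a strictly monotone function of $\Psi$ and the density is a function of $\Psi$.*

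No smoothness or symmetry is assumed. That the level sets are algebraic, and that the features are uniform on each of them, are conclusions. Condition (c) does not mention the learner, so the guarantee holds either for all wide networks or for none.

When $\Psi$ is linear, (b) follows from rotational symmetry. Symmetry does not explain the theorem in general, because infinitely many of the quartics have level sets on which no group of rotations acts transitively (Ferus et al., 1981).

### 3.3 Threshold Calibration

Classification needs only the Bayes boundary $\Gamma=\{\eta=1/2\}$. A threshold on $u$ can be Bayes optimal only if $u$ is constant on $\Gamma$. One might hope that this much weaker property holds for many more posteriors. It does not (the proof is in Appendix C).

**Theorem 3.3.** *Let the features be uniform and let $\eta:\mathbb S\to(0,1)$ be smooth. Suppose that $\Gamma$ is nonempty and connected and that $\nabla\eta\ne0$ on $\Gamma$. For any kernel of the form (2) and either loss, the following are equivalent:*

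- *(a) For uncountably many $\lambda$, the NTC is constant on $\Gamma$ under every power mechanism.*
- *(b) For every $\lambda$, the NTC is constant on $\Gamma$ under every FOP mechanism.*
- *(c) The posterior is a function of a Cartan–Münzner polynomial, and $\Gamma$ is one of its level sets.*

To measure what any calibration rule can achieve, we give it the best threshold. The worst-case excess risk is

$$\mathcal E(\lambda)=\sup_g\ \inf_\tau\ \Big[P\big(Y\ne\mathbb 1\{u(X)\ge\tau\}\big)-P\big(Y\ne\mathbb 1\{\eta(X)\ge\tfrac12\}\big)\Big].$$

The supremum runs over PG mechanisms with $g\ge1/2$, so every positive example is labeled with probability at least one half. The next result is proved in Appendix D.

**Theorem 3.4.** *Consider the setting of Theorem 3.3 with the squared loss.*

- *(i) If $\eta$ is a strictly monotone function of a Cartan–Münzner polynomial, then $\mathcal E(\lambda)=0$ for all sufficiently large $\lambda$.*
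- *(ii) If $\eta$ is not a function of a Cartan–Münzner polynomial, then $\mathcal E(\lambda)>0$ for all but countably many $\lambda$.*
- *(iii) Suppose that the eigenvalue of the kernel on harmonics of degree $k$ satisfies $\mu_k\sim c_0k^{-d}$ with $c_0>0$. Then $\liminf_{\lambda\to0}\lambda^{-2/d}\mathcal E(\lambda)>0$. Under any fixed SCAR mechanism $g>0$, the best threshold has excess risk $O(\lambda^2)$.*

The decay in (iii) is that of ReLU networks of any depth (Bietti and Bach, 2021). This part shows why exactness at fixed $\lambda$ matters. Reaching error $\varepsilon$ by letting $\lambda\to0$ requires $\lambda=O(\varepsilon^{d/2})$ under biased labels, while $\lambda$ of order $\varepsilon^{1/2}$ suffices under SCAR. In case (i), $\lambda$ can stay fixed. The NTC fitted to $n$ examples then has a threshold with expected excess risk $O(1/n)$, however rough the mechanism is.

### 3.4 Beyond the Kernel Regime

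Each direction of Theorem 3.2 extends to some learners whose features change during training (the proof is in Appendix E). Let $Tv(x)=\mathbb E[\kappa(x^TX)v(X)]$.

**Proposition 3.5.** *Make assumptions 1 and 2 of Theorem 3.2.*

- *(i) Suppose a training procedure produces scores with $u_t=t\,T(p-\Lambda'(0))+o(t)$ pointwise as $t\to0$. If $u_t$ is a function of $\eta$ for all small $t$ under every power mechanism, then condition (c) of Theorem 3.2 holds.*
- *(ii) Suppose that condition holds. Under every FOP mechanism, the flow $\dot u_t=T(p-\Lambda'(u_t))$ with $u_0=0$ is a function of $\eta$ at all times. So is every minimizer of*

$$\mathbb E[\Lambda(u_\pi(X))-Su_\pi(X)]+\lambda\|\pi\|_{TV},\qquad u_\pi(x)=\int\phi(w^Tx+b)\,d\pi(w,b),$$

*over finite signed measures $\pi$ on $\mathbb S\times[-B,B]$, for any continuous activation $\phi$.*

The expansion in (i) is the chain rule for gradient flow started from zero output. It involves the tangent kernel only at initialization. The objective in (ii) is the standard convex model of a two-layer network with both layers trained (Bach, 2017).

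## 4 RELATED WORK

Related results fall into two categories. The first concerns estimation under an unknown link. Brillinger (1982) and Li and Duan (1989) treat linear models. Kato et al. (2019) and Gerych et al. (2022) use assumptions under which the true label probability orders examples like the posterior. This does not control a regularized fit of that probability. For nonlinear models, approximate recovery is known for Gaussian inputs and special targets, such as convolutional networks with diffuse filters (Oymak and Soltanolkotabi, 2018) and certain polynomial features (Wang et al., 2024). Chatterjee and Sudijono (2025) show that a network fitted to the population always captures part of any signal. The closest result is Theorem 3.2 of Teisseyre et al. (2025). To our knowledge, no earlier work gives a necessary and sufficient condition for exact recovery by a nonlinear learner.

The second category is geometric, and we borrow several ideas from it. Lytchak and Radeschi (2018) use the fact that averaging over the leaves of a singular Riemannian foliation of the sphere commutes with the Laplacian. Mendes and Radeschi (2020) reconstruct such partitions from Laplacian-invariant algebras of polynomials. Lemma A.2 and Step 3 of Appendix B are codimension-one instances of these ideas. Time-invariant isotherms of the heat equation were studied by Sakaguchi (1999) and by Magnanini and Sakaguchi (2002). Savo (2018) relates constant heat flow through a boundary to isoparametric tubes. Our hypotheses concern a nonlocal learner and a family of labeling mechanisms, and Theorem 3.2 also determines the unknown density. Lemma D.1 adapts the shape-preservation idea behind Bernstein–Durrmeyer operators.

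## 5 EXAMPLES

We illustrate the classification with four questions.

**Q1. Do deep networks recover the direction under the original linear assumptions?** Yes. Let the raw features be elliptical with center $x_0$ and nonsingular scatter matrix $\Sigma$, and let the posterior depend on $x^T\beta^*$. Write $\Sigma^{-1/2}(X-x_0)=R\tilde X$, where $\tilde X$ is uniform on $\mathbb S$ and independent of $R$. Under FOP, $P(S{=}1|\tilde X)$ depends only on $\tilde X^T\Sigma^{1/2}\beta^*$. By Lemma A.3, so does the NTC trained on $\tilde X$. By Lemma A.1 and (5), it is nonconstant unless that probability is constant. The linear NTC, in contrast, can have zero slope.

**Q2. Does a linear posterior suffice?** No. Let the classes have densities proportional to $e^{\theta_0^Tx}$ and $e^{\theta_1^Tx}$, with $\theta_0\ne\theta_1$. The posterior is logistic in $(\theta_1-\theta_0)^Tx$. The feature density is a function of this index exactly when $\theta_0$ and $\theta_1$ are collinear.

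**Q3. Which quadratic posteriors qualify?** Take uniform features and a posterior that is strictly increasing in $x^TCx$, with $C$ symmetric. The level sets are recovered exactly when $C$ has two distinct eigenvalues. In that case the form is affine in an isoparametric score. Conversely, Step 3 of Appendix B shows that $|\nabla(x^TCx)|^2$ must be constant on each level set. This fails at a middle eigenvalue, whose level set contains both critical and noncritical points.

**Q4. What if the log-odds are computed by a finite ReLU network?** Then they are affine and nonconstant on some open set, say with slope $\beta$. Under condition (c), the gradients of $\Psi$ and $\beta^Tx$ are parallel there, and hence everywhere by analyticity. Thus the posterior depends on a single linear projection. A layer-by-layer argument therefore cannot give exact recovery for general network posteriors in this setting.

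## 6 CONCLUSION

For wide networks, the guarantee behind threshold calibration extends from hyperplanes to isoparametric hypersurfaces and no further. Our classification is about exact recovery at the population level with normalized inputs. It says when a correct threshold exists, and does not say how to estimate it. We do not treat individual finite networks. Two problems remain open: extending Theorem 3.3 to arbitrary densities, and classifying approximate recovery in high dimension.

# Supplementary Materials

## A Auxiliary lemmas

Let $P_k$ be the projection of $L^2(\sigma)$ onto the spherical harmonics of degree $k$. This space has dimension $N_k\ge2k+1$, and its unit vectors are bounded by $\sqrt{N_k}$. On it, $-\Delta$ acts as $\omega_k=k(k+d-2)$.

An integral operator is *zonal* if its kernel is a continuous function of $x^Ty$. By the Funk–Hecke formula, it acts as a scalar in each degree. Let $K$ be the zonal operator of $\kappa$, with eigenvalues $\mu_k$, so that $Tv=K(\rho v)$. Both operators map $L^2$ boundedly into $C(\mathbb S)$ and are compact on $C(\mathbb S)$. Mercer's theorem gives $\sum_kN_k\mu_k=\kappa(1)$ and $\|v\|_{\mathcal H}^2=\sum_k\|P_kv\|_2^2/\mu_k$. By strong convexity, the NTC is the unique continuous solution of

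$$\lambda u=T(p-\Lambda'(u)). \tag{5}$$

Let $\mathcal C$ be the continuous functions of $\eta$, and $\mathcal B$ the square-integrable functions of $\eta$. By compactness, $\mathcal C$ consists of all continuous functions that are constant on the level sets of $\eta$. Since $\eta$ is bounded away from zero, the powers $\eta,\eta^2,\dots$ span a dense subspace of both spaces.

**Lemma A.1.** *We have $\mu_0>\mu_1>\dots>0$.*

*Proof.* Let $Q_n$ be the zonal operator of $(1+t)^n$, scaled so that $Q_n1=1$. Then $K=\sum_nw_nQ_n$, where $w_n\ge0$ and infinitely many $w_n$ are positive. On functions of $t=x^Ty$, the Laplacian is $(1-t^2)\partial_t^2-(d-1)t\partial_t$. Therefore $(\Delta+\omega_n)(1+t)^n=n(2n+d-3)(1+t)^{n-1}$, which gives

$$Q_{n-1}=(I+\Delta/\omega_n)\,Q_n. \tag{6}$$

The $Q_n$ form an approximate identity. Hence the eigenvalue of $Q_n$ in degree $k$ is $\prod_{i>n}(1-\omega_k/\omega_i)$. This is positive and strictly decreasing in $k$ for $k\le n$, and zero for $k>n$. Summing over $n$ proves the claim. ∎

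By (4), a Cartan–Münzner polynomial $\Phi$ has range $[-1,1]$, and $\Delta\psi(\Phi)=m^2(D\psi)(\Phi)$, where

$$D=(1-z^2)\partial_z^2+\big(b-a-(a+b+2)z\big)\partial_z,\qquad b-a=\frac c{m^2},\quad a+b+1=\frac{d-2}m.$$

The bound on $c$ gives $a,b>-1/2$. Let $q_0,q_1,\dots$ be the orthonormal polynomials for the law of $\Phi$ under $\sigma$.

**Lemma A.2.** *The function $q_j(\Phi)$ is a spherical harmonic of degree $jm$. For an isoparametric score $\Psi$, the operator $A=\mathbb E_\sigma[\,\cdot\,|\Psi]$ commutes with every $P_k$ and maps continuous functions to continuous functions of $\Psi$.*

*Proof.* The operator $D$ is symmetric for the law of $\Phi$ and does not raise degrees. So $q_j$ is an eigenfunction, namely a multiple of the Jacobi polynomial with parameters $(a,b)$. Comparing leading coefficients gives $m^2Dq_j=-\omega_{jm}q_j$. If $c=0$, then $q_j$ has the parity of $j$.

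For either choice of $\Psi$, the square-integrable functions of $\Psi$ thus have an orthonormal basis of harmonics of distinct degrees, each a polynomial in $\Psi$. So $A$ commutes with $P_k$ and maps polynomials to polynomials in $\Psi$. It contracts the supremum norm, and uniform approximation completes the proof. ∎

**Lemma A.3.** *If $p$ and $\rho$ are functions of an isoparametric score $\Psi$, then so is the NTC.*

*Proof.* Lemma A.2 gives $\|Au\|_{\mathcal H}\le\|u\|_{\mathcal H}$. Since $\rho$ is a function of $\Psi$, the operator $A$ is also the conditional expectation under the feature distribution. Therefore $\mathbb E[p\,Au]=\mathbb E[pu]$, and Jensen's inequality gives $\mathbb E\Lambda(Au)\le\mathbb E\Lambda(u)$. The minimizer is unique, so $u=Au$. ∎

**Lemma A.4.** *Let $u[p]$ solve (5), and put $W=\Lambda''(u[0])>0$. For continuous $p$,*

$$u[\epsilon p]=u[0]+\epsilon Mp+o(\epsilon)\quad\text{uniformly},\qquad M=(\lambda+TW)^{-1}T.$$

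*The operator $M$ is bounded from $L^2$ to $C(\mathbb S)$.*

*Proof.* The operator $TW$ is compact on $C(\mathbb S)$, and it is self-adjoint and nonnegative on $L^2(W\rho\,d\sigma)$. Hence $\lambda+TW$ is invertible on $C(\mathbb S)$. Apply the implicit function theorem to (5). ∎

The last lemma is an infinite-order version of a classical argument of Cartan. In it, $O(F^J)$ denotes a smooth multiple of $F^J$.

**Lemma A.5.** *Let $F$ be smooth on an open subset of $\mathbb S$, with connected zero set $\Gamma$ on which $\nabla F\neq0$. Suppose that for every $J$, both $|\nabla F|^2$ and $\Delta F$ equal polynomials in $F$ up to $O(F^J)$. Then $\Gamma$ is isoparametric.*

*Proof.* Fix $J\ge2$, write $|\nabla F|^2=G(F)+O(F^J)$, and put $\tilde r=\int_0^FG^{-1/2}$ near $\Gamma$. Then $|\nabla\tilde r|^2=1+O(F^J)$. Also, $\Delta\tilde r$ is a smooth function of $\tilde r$ up to $O(F^J)$.

Let $r$ be the signed distance to $\Gamma$, so that $\tilde r=r+O(r^2)$. If $\tilde r=r+er^i$ with $2\le i\le J$, then

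$$|\nabla\tilde r|^2=1+2ie\,r^{i-1}+O(r^i),$$

which forces $e=0$ on $\Gamma$. By induction, $\tilde r=r+O(r^{J+1})$. So $\Delta r$ is a function of $r$ up to $O(r^{J-1})$. Since $J$ is arbitrary, every normal derivative of $\Delta r$ is constant on $\Gamma$.

Along the normal geodesic from a point with principal curvatures $\cot\theta_i$, we have $\Delta r=\sum_i\cot(\theta_i+r)$. The $l$-th derivative of $\cot$ is a polynomial in $\cot$ of degree exactly $l+1$. Hence all power sums of the principal curvatures are constant, and so are the curvatures. ∎

## B Proof of Theorem 3.2

Lemma A.3 gives (c)⇒(b), and (b)⇒(a) is immediate. Assume (a).

**Step 1: $T\mathcal B\subset\mathcal C$.** Apply Lemma A.4 to $p=\eta^{j+1}$. It gives $u[0]\in\mathcal C$, hence $W\in\mathcal C$, and $M\eta^{j+1}\in\mathcal C$. By density, $M\mathcal B\subset\mathcal C$.

The operator $L=MW$ therefore maps $\mathcal B$ into $\mathcal C$. Its norm on $L^2(W\rho\,d\sigma)$ is less than one, so $(I-L)^{-1}=\sum_jL^j$ preserves $\mathcal B$. Thus $TW=\lambda L(I-L)^{-1}$ maps $\mathcal B$ into $\mathcal C$. Finally, $W\mathcal B=\mathcal B$.

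**Step 2: the density.** The operator $T$ is self-adjoint on $L^2(\rho\,d\sigma)$, so it commutes with the orthogonal projection $E$ onto $\mathcal B$. Now $T(1/\rho)=K1=\mu_0$ is constant. Consequently

$$TE(1/\rho)=E\mu_0=T(1/\rho).$$

By Lemma A.1, $T$ is injective. Hence $1/\rho\in\mathcal B$, and so $K\mathcal B\subset\mathcal C$.

The operator $K$ is self-adjoint on $L^2(\sigma)$ and the $\mu_k$ are distinct. Each $P_k$ is therefore a spectral projection of $K$ and preserves $\mathcal B$. Since $P_k=KP_k/\mu_k$, we obtain $P_k\mathcal B\subset\mathcal C$.

**Step 3: the geometry.** Let $\mathcal P$ be the set of polynomials in $\mathcal C$. It is an algebra. By Step 2, it is dense in $\mathcal B$ and invariant under $\Delta$. With each $v$ it therefore contains $|\nabla v|^2=\frac12\Delta(v^2)-v\Delta v$.

Any two members of $\mathcal P$ have parallel gradients everywhere. Otherwise the pair would be injective on a small two-dimensional disc. Then $\eta$ would be injective there too, but a disc has no continuous injection into $\mathbb R$.

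Choose a nonconstant $v\in\mathcal P$ and a point $x_0$ with $\nabla v(x_0)\ne0$. In a small coordinate box around $x_0$, every member of $\mathcal P$ is a smooth function of $v$. This includes $|\nabla v|^2$ and $\Delta v$. By Lemma A.5 and Münzner's theorem, the level set through $x_0$ agrees locally with a regular level set of a Cartan–Münzner polynomial $\Phi$.

Both $v$ and $\Phi$ have gradient length determined by their value. Their nearby level sets are thus the same parallel hypersurfaces. Every member of $\mathcal P$ therefore has gradient parallel to $\nabla\Phi$ on an open set, and by analyticity on all of $\mathbb S$. It is then constant on each regular level set of $\Phi$, because these are connected.

So $\mathcal B$ consists of functions of $\Phi$. By Lemma A.2, $\eta$ and $\rho$ are continuous functions of $\Phi$. Moreover, $\mathcal B$ is the closed span of $\{q_j(\Phi):j\in\mathcal J\}$ for some index set $\mathcal J$, and these harmonics lie in $\mathcal C$.

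**Step 4: monotonicity.** Take $j\in\mathcal J$ with $j\ge1$, and write $q=q_j$. The eigenvalue equation gives

$$\frac{d}{dz}\Big[\omega_{jm}q^2+m^2(1-z^2)q'^2\Big]=2q'^2\big(m(d-2)z-c\big).$$

The bracket strictly decreases and then strictly increases. So $|q|$ attains its maximum on $[-1,1]$ only at endpoints.

Suppose that $q_j(1)\ne q_j(-1)$ for some such $j$. Then a superlevel set of $q_j$ or $-q_j$ is a short interval at one endpoint. Its indicator, evaluated at $\Phi$, lies in $\mathcal B$ and has nonzero covariance with $\Phi$. Hence $1\in\mathcal J$ and $\Phi\in\mathcal C$. Put $\Psi=\Phi$.

Otherwise $q_j(1)=q_j(-1)$ for all $j\in\mathcal J$. Jacobi polynomials satisfy

$$\frac{q_j(-1)}{q_j(1)}=(-1)^j\prod_{i=1}^j\frac{b+i}{a+i}.$$

So $c=0$, every $j\in\mathcal J$ is even, and $\mathcal B$ consists of functions of $\Phi^2$. The same superlevel argument puts a nonconstant indicator $\mathbb 1\{\Phi^2>z_0\}$ in $\mathcal B$. Hence $2\in\mathcal J$ and $\Phi^2\in\mathcal C$. Put $\Psi=\Phi^2$.

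In both cases $\eta$ and $\Psi$ are continuous functions of each other, so the dependence is strictly monotone. The density is a function of $\Psi$, which proves (c). ∎

## C Proof of Theorem 3.3

Again Lemma A.3 gives (c)⇒(b)⇒(a). Assume (a), and put $F=\eta-1/2$.

**Step 1: reduction to the heat equation.** By rotation invariance, $u[0]$ and $W$ are constants. So $M$ is a positive multiple of $(\lambda'+K)^{-1}K$, where $\lambda'=\lambda/W$.

The map $\lambda\mapsto\lambda'$ is injective. For the squared loss it is the identity. For cross-entropy, $u[0]=-s$ with $s>0$, and (5) gives

$$\lambda=\frac{\mu_0\Lambda'(-s)}s,\qquad \lambda'=\frac{\mu_0}{s\Lambda'(s)}.$$

Both are strictly decreasing in $s$.

Fix $v\in\mathcal C$ and $y,y'\in\Gamma$. By Lemma A.4 and density,

$$\sum_k\frac{\mu_k\,\big(P_kv(y)-P_kv(y')\big)}{\mu_k+\lambda'}=0$$

for uncountably many $\lambda'$. The numerators are absolutely summable. The sum is thus meromorphic on $\mathbb C\setminus\{0\}$, and it vanishes identically. The points $-\mu_k$ are distinct, so every numerator is zero.

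Let $\mathcal V$ be the space of continuous $v$ for which $e^{t\Delta}v$ is constant on $\Gamma$ for each $t>0$. We have shown that $\mathcal C\subset\mathcal V$. Differentiating in $t$ shows that $\Delta v\in\mathcal V$ for every smooth $v\in\mathcal V$.

**Step 2: the boundary is isoparametric.** In normal coordinates magnified by $1/\epsilon$, the heat kernel at time $t\epsilon^2$ converges weakly to $N(0,2tI)$. Let $\mathbf n$ be the unit normal at $y\in\Gamma$ pointing toward $\{F>0\}$. For continuous $e$ and bounded continuous $\psi$, it follows that

$$e^{t\epsilon^2\Delta}\big[e\,\psi(F/\epsilon)\big]\big(\exp_y(\epsilon s\mathbf n)\big)\ \longrightarrow\ e(y)\,\mathbb E\,\psi\big(|\nabla F(y)|(s+\sqrt{2t}\,Z)\big) \tag{7}$$

as $\epsilon\to0$, where $Z$ is standard normal. In this step we use $t=1$ and $s=0$.

Taking $e=1$ shows that $|\nabla F|$ is constant on $\Gamma$. Rescale $F$ so that the constant is one. We claim that for each $j\ge1$ there are polynomials $G_j,H_j$ and smooth functions $e_j,f_j$ with

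$$|\nabla F|^2=G_j(F)+e_jF^j,\qquad \Delta F=H_j(F)+f_jF^{j-1}. \tag{8}$$

A smooth function that vanishes on $\Gamma$ is a smooth multiple of $F$. So (8) holds for $j=1$, with $G_1=1$ and $H_1=0$.

Assume (8) for $j$, and let $\psi$ be smooth with compact support. The function

$$\Delta\psi(F/\epsilon)=\epsilon^{-2}|\nabla F|^2\psi''(F/\epsilon)+\epsilon^{-1}(\Delta F)\,\psi'(F/\epsilon)$$

lies in $\mathcal V$. The terms coming from $G_j$ and $H_j$ lie in $\mathcal C$. Subtracting them and dividing by $\epsilon^{j-2}$ gives

$$e_j\,(F/\epsilon)^j\psi''(F/\epsilon)+f_j\,(F/\epsilon)^{j-1}\psi'(F/\epsilon)\in\mathcal V.$$

Let $\gamma$ be the $N(0,2)$ density. By (7) and integration by parts,

$$\int\psi(s)\Big[e_j(y)\,(s^j\gamma)''-f_j(y)\,(s^{j-1}\gamma)'\Big]ds$$

does not depend on $y\in\Gamma$, for any $\psi$. The two derivatives are $\gamma$ times polynomials of degrees $j+2$ and $j$, so they are linearly independent. Thus $e_j$ and $f_j$ are constant on $\Gamma$. Each is then a constant plus a smooth multiple of $F$, which gives (8) for $j+1$.

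By Lemma A.5 and Münzner's theorem, $\Gamma$ is open in a connected level set $\{\Phi=z_0\}$ of a Cartan–Münzner polynomial. It is also compact, so the two sets are equal.

**Step 3: the other level sets.** The two sides $\{\Phi>z_0\}$ and $\{\Phi<z_0\}$ are connected. In some order, they are $\{F>0\}$ and $\{F<0\}$. Let $A=\mathbb E_\sigma[\,\cdot\,|\Phi]$ and $v=F_+-AF_+$. This continuous function vanishes on $\{F\le0\}$.

If a continuous function is constant on $\Gamma$, applying $A$ does not change its value there. Since $F_+\in\mathcal V$ and $A$ commutes with $e^{t\Delta}$, we get $e^{t\Delta}v=0$ on $\Gamma$. The maximum principle then gives

$$\sum_ke^{-\omega_kt}P_kv(x)=0\qquad\text{for all }t>0\text{ and all }x\text{ with }F(x)<0.$$

Each polynomial $P_kv$ therefore vanishes on an open set, and so $v=0$. The same argument applies to $F_-$. Hence $F=AF$, which proves (c). ∎

## D Proof of Theorem 3.4

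For the squared loss and uniform features, $u=K(K+\lambda)^{-1}p$. The excess risk of a rule is the integral of $|2\eta-1|$ over the set where it disagrees with the Bayes rule.

### D.1 Part (i)

We identify functions of $\Phi$ with functions on $[-1,1]$. Replacing $\Phi$ by $-\Phi$ if necessary, assume that $\eta$ is increasing.

**Lemma D.1.** *Each $Q_n$ maps bounded nondecreasing functions of $\Phi$ to nondecreasing polynomials in $\Phi$.*

*Proof.* Let $\mathcal M_N$ be the cone of polynomials whose derivative is a nonnegative combination of

$$e_{ij}=(1+z)^i(1-z)^j,\qquad i+j=N-1.$$

Let $\mathcal M_0$ be the constants. These cones increase with $N$, because $(1+z)+(1-z)=2$. If $\psi'=e_{ij}$, differentiation gives

$$\big(D\psi+N(N+a+b+1)\psi\big)'=2i(i+b+1)\,e_{i-1,j}+2j(j+a+1)\,e_{i,j-1}.$$

Thus $\Delta+\omega_{Nm}$ maps $\mathcal M_N$ into $\mathcal M_{N-1}$. Since $\omega_n$ increases with $n$, it follows that $I+\Delta/\omega_n$ maps $\mathcal M_{\lfloor n/m\rfloor}$ into $\mathcal M_{\lfloor(n-1)/m\rfloor}$.

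Let $\psi$ be a polynomial with $\psi'>0$ on $[-1,1]$. By Bernstein's theorem on positive polynomials, $\psi'$ has strictly positive coefficients in the basis $e_{ij}$ for some $N$. As $n\to\infty$, $Q_n\psi\to\psi$ within the polynomials of degree at most $N$. So $Q_n\psi\in\mathcal M_{\lfloor n/m\rfloor}$ for all large $n$, and by (6) for every $n$.

Bounded nondecreasing functions are $L^2$ limits of such polynomials. Since $Q_n$ has finite rank, the conclusion passes to the limit. ∎

Fix $n\ge m$ with $w_n>0$. The function $k(z,s)=(Q_n\mathbb 1_{(s,1]})'(z)$ is continuous and nonnegative. For continuous increasing $\psi$,

$$(Q_n\psi)'(z)=\int k(z,s)\,d\psi(s).$$

For $\psi(z)=z$, the left side is the positive eigenvalue of $Q_n$ in degree $m$. So $k(z,\cdot)$ is never identically zero. Since $\eta$ is strictly increasing, $(Q_n\eta)'\ge c_1$ on $[-1,1]$ for some $c_1>0$.

For a PG mechanism with $g\ge1/2$, both $p$ and $p-\eta/2$ are nondecreasing. By Lemma D.1, every difference quotient of $Kp$ is therefore at least $w_nc_1/2$.

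Now $\lambda u=Kp-Ku$, and $Ku=K^2(K+\lambda)^{-1}p$. The coefficients of $p$ in the basis $q_j$ are at most one in absolute value. Markov's inequality for polynomials gives $\|q_j'\|_\infty\le j^2\sqrt{N_{jm}}$. Lemma A.1 gives $k^2\mu_k\le\sum_{i\le k}N_i\mu_i\le\kappa(1)$. So the Lipschitz constant of $Ku$ is at most

$$\lambda^{-1}\sum_j\mu_{jm}^2\,j^2N_{jm}\le\kappa(1)^2/\lambda.$$

For $\lambda>2\kappa(1)^2/(w_nc_1)$, the NTC is thus strictly increasing in $\Phi$, with slope bounded below uniformly in $g$. Thresholding at its value on $\Gamma$ gives the Bayes rule. ∎

This also gives the finite-sample statement after the theorem. Let $\hat u$ minimize the empirical version of (3). By strong convexity, $\lambda\|\hat u-u\|_{\mathcal H}$ is at most the norm of the empirical gradient at $u$. That gradient is an average of independent, bounded, centered vectors, so $\mathbb E\|\hat u-u\|_\infty^2=O(1/n)$ for $n$ examples. With the same threshold, errors occur only within distance $O(\|\hat u-u\|_\infty)$ of $\Gamma$. The expected excess risk is therefore $O(1/n)$.

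### D.2 Part (ii)

Suppose that $u(y)<u(y')$ for two points of $\Gamma$. A threshold at or above the midpoint of these values misclassifies a fixed positive half-neighborhood of $y$. Any other threshold misclassifies a fixed negative half-neighborhood of $y'$.

Hence $\mathcal E(\lambda)=0$ forces $u$ to be constant on $\Gamma$ for $g=1/2$ and for every $g(t)=(1+t^j)/2$. By linearity, the same holds for every power mechanism. By Theorem 3.3, this is possible for only countably many $\lambda$. ∎

### D.3 Part (iii)

Under SCAR, $p$ is smooth, so $\|u-p\|_\infty\le\lambda\sum_k\mu_k^{-1}\|P_kp\|_\infty=O(\lambda)$. The threshold $g/2$ errs only where $|\eta-1/2|=O(\lambda)$, which costs $O(\lambda^2)$.

For the lower bound, put $F=\eta-1/2$ and $\epsilon=(\lambda/c_0)^{1/d}$. Let $\chi$ be a smooth nondecreasing step from 0 to 1 whose derivative has compact support. We choose it below. Use the mechanism

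$$g(t)=\tfrac12+\tfrac12\chi\big((t-\tfrac12)/\epsilon\big).$$

Then $\epsilon^2\Delta p=v_\epsilon+O(\epsilon)$ uniformly, where $v_\epsilon=\frac12\eta|\nabla F|^2\chi''(F/\epsilon)$ satisfies $\|v_\epsilon\|_2=O(\sqrt\epsilon)$.

**The limiting profile.** Expanding in harmonics gives

$$u-p=\sum_{k\ge1}\frac{\lambda}{(\mu_k+\lambda)\,\epsilon^2\omega_k}\,P_k(\epsilon^2\Delta p)+O(\lambda).$$

Let $\nu(z)=z^{d/2-1}/(1+z^{d/2})$. The multiplier above differs from $\nu(\epsilon^2\omega_k)$ by $o(1)$, uniformly in $k$. Indeed, their ratio is uniformly close to one for large $k$, and both tend to zero for fixed $k$. Hence

$$\|u-p-\nu(-\epsilon^2\Delta)v_\epsilon\|_2=o(\sqrt\epsilon).$$

Use the coordinates $(y,s)\mapsto\exp_y(\epsilon s\mathbf n)$ on $\Gamma\times[-1,1]$. In them, $d\sigma$ is comparable to $\epsilon\,dy\,ds$. Put $\chi_y(s)=\chi(|\nabla F(y)|s)$. We claim that $u$ converges in $L^2(dy\,ds)$ to the continuous function

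$$U(y,s)=\tfrac14+\tfrac14\chi_y(s)+\tfrac14\big[\nu(-\partial_s^2)\chi_y''\big](s).$$

The first two terms are the limit of $p$. For the last term, (7) and bounded convergence give the claim when $\nu$ is replaced by $e^{-tz}$ with $t>0$. By the Stone–Weierstrass theorem, linear combinations of these exponentials approximate $\nu$ uniformly on $[0,\infty)$. An approximation error $\delta$ changes the rescaled function by $O(\delta)$ in $L^2$, because $\|v_\epsilon\|_2=O(\sqrt\epsilon)$. It changes the limit by $O(\delta)$ by Plancherel's theorem. This proves the claim.

**Choice of the step.** Taking Fourier transforms gives $\partial_sU=\frac14\,h*\chi_y'$, where $h$ is the continuous even function with transform $1/(1+|\xi|^d)$.

The function $h$ is negative somewhere. Otherwise it would be a probability density with characteristic function $1-o(\xi^2)$, and so would have variance zero. Fix $y_0\in\Gamma$ and choose $\chi$ so that $\chi_{y_0}'$ is supported where $h<0$. Then $\partial_sU(y_0,0)<0$.

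**Conclusion.** Suppose some thresholds achieved excess risk $o(\epsilon^2)$ along a sequence $\epsilon\to0$. The excess risk is at least a constant times

$$\epsilon^2\int_\Gamma\int_{-1}^1|s|\,\mathbb 1\{\text{disagreement at }(y,s)\}\,ds\,dy.$$

Pass to a subsequence along which the thresholds converge to some $\tau\in[-\infty,\infty]$, the indicator tends to zero almost everywhere, and $u\to U$ almost everywhere. By continuity, $U\ge\tau$ for $s>0$ and $U\le\tau$ for $s<0$. This contradicts $\partial_sU(y_0,0)<0$. Since $\epsilon^2=(\lambda/c_0)^{2/d}$, the proof is complete. ∎

## E Proof of Proposition 3.5

**(i)** Dividing by $t$ and letting $t\to0$ gives $T(\epsilon\eta^{j+1}-\Lambda'(0))\in\mathcal C$. Subtracting the expressions for two values of $\epsilon$ and using density gives $T\mathcal B\subset\mathcal C$. Steps 2–4 of Appendix B now apply.

**(ii)** By Lemma A.2, $T$ maps $\mathcal B$ into $\mathcal C$. The Lipschitz vector field of the flow therefore preserves the closed subspace $\mathcal C$, and so does the flow.

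For the two-layer model, Lemma A.2 lets us write $Av(x)=\int v\,d\nu_x$ for probability measures $\nu_x$ that depend weakly continuously on $x$. The operator $A$ is self-adjoint and commutes with the zonal operator of $\phi(\,\cdot+b)$. Comparing the continuous kernels of the two products gives

$$\int\phi(w^Tx'+b)\,d\nu_x(x')=\int\phi(w'^Tx+b)\,d\nu_w(w').$$

So $Au_\pi=u_{\pi'}$, where $\pi'$ is obtained by spreading each weight $w$ according to $\nu_w$. In particular, $\|\pi'\|_{TV}\le\|\pi\|_{TV}$. Since $\Lambda$ is strictly convex, Jensen's inequality shows that $Au_\pi$ has strictly smaller risk unless $u_\pi=Au_\pi$. Every minimizer is therefore a function of $\Psi$, and hence of $\eta$. ∎
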